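# On the Exact Worst-Case Privacy-Utility Trade-off and the Value of Direct Access to the Private Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent discloses data $U$ to convey information about useful data $Y$, while leaking at most $\epsilon\le I(X;Y)$ nats about private data $X$. Both $X$ and $Y$ have finite alphabets. Zamani, Oechtering and Skoglund gave lower bounds on the best utility $h_\epsilon$ of an agent who observes both. We prove three lower bounds, each of which is the best possible in terms of its parameters. First, for every distribution of $Y$, every value of $I(X;Y)$ and every such $\epsilon$, we determine the infimum of $h_\epsilon$ over private data of arbitrary finite alphabet size. Second, we find the optimal bound in terms of $H(Y|X)$ and $\epsilon$ alone. For $\epsilon>0$ it is within $\ln(1+H(Y|X)/\epsilon)$ of the upper bound $H(Y|X)+\epsilon$, however large $I(X;Y)$ is. Third, we find the optimal bound in terms of $H(Y|X)$, $\epsilon$ and one point of the trade-off curve of an agent who observes only $Y$. This determines the smallest possible gain from direct access to $X$. Optimality is shown along sequences of sources with growing alphabets.

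## I. Introduction

How much can be revealed about one random variable (RV) while a correlated one stays nearly hidden is a basic question of information theoretic privacy, see [1]–[7].

In [2], the privacy funnel is proposed, and in [3] the corresponding rate-privacy function is analyzed. In [4], its value under perfect privacy is reduced to a linear program. Mechanisms with and without access to the private data are compared in [5]. In [6], the Functional Representation Lemma (FRL) is used to bound the utility when the private data is observable and nothing may leak.

The work closest to ours is [1]. There, a randomized response is appended to the outputs of the FRL and of the Strong Functional Representation Lemma (SFRL) of [8]. The resulting lower bounds [1, Th. 2] fall short of the upper bound $H(Y|X)+\epsilon$ by terms that involve $H(X|Y)$ and $\log(I(X;Y)+1)+4$ bits. In [7], the randomized response is applied to a part of $X$ only.

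For zero leakage the problem is equivalent to one-shot channel simulation, and the constant in the SFRL has been lowered repeatedly [9]–[11]. In [11], the worst-case loss is shown to be $\ln I(X;Y)+1-\gamma+o(1)$ nats as $I(X;Y)\to\infty$, where $\gamma$ is Euler's constant. In [10] and [11], the zero-leakage utility of each source is also located within one nat. In [12], the sources with no loss at zero leakage are characterized.

In this paper we ask for the exact guarantee, at finite parameter values and with non-zero leakage. The results come in three parts.

**Part I (*Prescribed distribution of the useful data*):** Theorem 1 gives the infimum of the optimal utility over all finite sources with given $P_Y$ and $I(X;Y)$. The formula is a one-dimensional optimization of the value of a convex program in $|\mathcal Y|+1$ variables. It dominates every lower bound that uses only $P_Y$, $I(X;Y)$ and $\epsilon$.

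**Part II (*Prescribed conditional entropy*):** Theorem 2 gives the best lower bound in terms of $H(Y|X)$ and $\epsilon$, the two quantities in the upper bound. Neither $I(X;Y)$ nor $H(X|Y)$ appears in it.

**Part III (*With and without direct access*):** Theorem 3 gives the exact worst-case utility that an agent with direct access can obtain, starting from an arbitrary given mechanism. It implies all three bounds of [1, Th. 2]. It also gives a sharp quantitative form of the statement in [1, Th. 3] that direct access is useless only when the upper bound is attained.

The proofs rest on the following contributions.

**(i)** We introduce leakage by exponentially tilting a functional representation, instead of appending a randomized response.

**(ii)** We prove a converse that matches the tilted construction through an identity exchanging the roles of $X$ and $U$.

**(iii)** We construct explicit extremal sources.

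**Notation:** Logarithms are natural. We write $D(\cdot\|\cdot)$ for relative entropy and abbreviate $I=I(X;Y)$. A standard Gumbel RV $Z_0$ satisfies $\mathbb P(Z_0\le z)=\exp(-e^{-z})$, so that $\mathbb E e^{tZ_0}=\Gamma(1-t)$ for $t<1$. By $Z$ we denote a vector of independent standard Gumbel RVs, and by $Q$ its law. The dimension is clear from the context.

For $r>0$ and a vector $z$, let
$$m_r(z)=r\ln\sum_y e^{z_y/r},\qquad \mu^r_y(z)=e^{(z_y-m_r(z))/r},$$
and let $m_0(z)=\max_yz_y$. We have $m_r(z)=\max_q\{\langle q,z\rangle+rH(q)\}$, where $q$ ranges over distributions. Hence $m_r(z)$ is jointly convex in $(r,z)$. For $r>0$,
$$\nabla_z m_r(z)=\mu^r(z),\qquad \partial_r m_r(z)=H(\mu^r(z)).\tag{1}$$
Finally, for $0\le z<1$ we put
$$\kappa(z)=\ln\Gamma(1-z)-\gamma z,\qquad \eta(z)=z\kappa'(z)-\kappa(z).$$

## II. System Model and Problem Formulation

A *source* is a pair $(X,Y)$ on finite alphabets with positive marginals. The optimal utilities without and with direct access to $X$ are
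$$g_\epsilon(P_{XY})=\sup_{P_{U|Y}:\ X-Y-U,\ I(X;U)\le\epsilon}I(Y;U),\qquad h_\epsilon(P_{XY})=\sup_{P_{U|XY}:\ I(X;U)\le\epsilon}I(Y;U).$$
Both equal $H(Y)$ for $\epsilon\ge I$, so we consider $0\le\epsilon\le I$. As in [1] and [6], the chain rule
$$I(Y;U)=I(X;U)+H(Y|X)-H(Y|X,U)-I(X;U|Y)\tag{2}$$
gives $g_\epsilon\le h_\epsilon\le H(Y|X)+\epsilon$.

Written in nats, [1, Th. 2] states that $h_\epsilon\ge\max\{L_1^\epsilon,L_2^\epsilon,L_3^\epsilon\}$ for $\epsilon<I$, where $\alpha=\epsilon/H(X)$ and
$$\begin{aligned}
L_1^\epsilon&=H(Y|X)+\epsilon-H(X|Y),\\
L_2^\epsilon&=H(Y|X)+\epsilon-\alpha H(X|Y)-(1-\alpha)\big(\ln(1+I/\ln2)+4\ln2\big),\\
L_3^\epsilon&=\epsilon H(Y)/I+(1-\epsilon/I)\,g_0 .
\end{aligned}$$

Let $p$ be a positive distribution on $\mathcal Y$. The worst-case utility studied in Part I is
$$\underline h_\epsilon(p,b)=\inf\{h_\epsilon(P_{XY}):\ |\mathcal X|<\infty,\ P_Y=p,\ H(Y|X)=b\}.\tag{3}$$
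Fixing $b$ is the same as fixing $I=H(p)-b$. In Part III we use the deficit of the agent without direct access,
$$\Delta_\epsilon=H(Y|X)+\epsilon-g_\epsilon .$$

**Remark 1.** If $b=0$ then $h_\epsilon=\epsilon$, and if $b=H(p)$ then $h_0=H(p)$. So only the range $0<b<H(p)$ needs to be studied.

## III. Relation Between the Problems

We relate the constrained problem to a penalized one. For $0<t<1$ let
$$J_t(P_{XY})=\min_{P_{U|XY}}\Big\{H(Y|U)+\frac1t I(X;U)\Big\}.$$
The following facts are standard.

**Proposition 1.** *For every source the following hold.*

*(i) In either scenario, any $U$ can be replaced by a finite RV with the same $I(X;U)$ and $I(Y;U)$. The suprema $g_\epsilon$ and $h_\epsilon$ are attained, and they are concave and continuous in $\epsilon$.*

*(ii) The functions $g_\epsilon-\epsilon$ and $h_\epsilon-\epsilon$ are non-decreasing on $[0,I]$.*

*(iii) For $0\le\epsilon\le I$,*
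$$h_\epsilon=H(Y)-\sup_{0<t<1}\{J_t-\epsilon/t\}.\tag{4}$$

*Proof.* See Appendix A. ∎

By (4), and since two suprema commute, solving (3) amounts to finding the supremum of $J_t$ over the admissible sources for each fixed $t$.

## IV. Main Results

### A. Privacy-utility trade-off with a prescribed distribution of the useful data

We first recall two classical facts.

**Lemma 1** (Gumbel-max property, see [13]). *Let $r>0$, and let $z$ have entries in $[-\infty,\infty)$, not all equal to $-\infty$. Then $\max_y(z_y+rZ_y)$ has the law of $m_r(z)+rZ_0$. The maximizing index has law $\mu^r(z)$ and is independent of the maximum.*

**Lemma 2** (Donsker–Varadhan inequality, see [14]). *If $\phi$ is $P$-integrable, then $\mathbb E_P\phi\le D(P\|P')+\ln\mathbb E_{P'}e^{\phi}$.*

For $0<t<1$, $r\ge0$ and $\theta\in\mathbb R^{\mathcal Y}$, define
$$\Lambda_t(r,\theta)=\frac1t\ln\frac{\mathbb E\,e^{t\,m_r(\theta+Z)}}{\Gamma(1-t)}.\tag{5}$$
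This function is continuous in $(r,\theta)$, and it is convex by Hölder's inequality. The converse will produce it in the form (5). The mechanism will produce it in the following form.

**Lemma 3** (Exchange identity). *For $0<r<1/t$,*
$$\Lambda_t(r,\theta)=\frac1t\ln\frac{\mathbb E\,e^{t\,m_1(\theta+rZ)}}{\Gamma(1-rt)}.$$

*Proof.* Let $Z'$ be an independent copy of $Z$, and let $M=\max_y(\theta_y+Z_y+rZ'_y)$. Conditioning on $Z$ and using Lemma 1 gives $\mathbb Ee^{tM}=\Gamma(1-rt)\,\mathbb Ee^{tm_r(\theta+Z)}$. Conditioning on $Z'$ gives $\mathbb Ee^{tM}=\Gamma(1-t)\,\mathbb Ee^{tm_1(\theta+rZ')}$. ∎

**Lemma 4** (Tilted Functional Representation Lemma). *For every source and every $0\le\sigma<1$ there is an integrable RV $U\in\mathbb R^{\mathcal Y}$ with $H(Y|X,U)=0$ such that*
$$D(P_{U|X=x}\|Q)=\eta(\sigma)\ \ \text{for all }x,\qquad \mathbb E[U_Y]=\gamma+\kappa'(\sigma)+H(Y|X).\tag{6}$$
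*Moreover, for all $0<t<1$, $0\le r\le1/t$ and $\theta\in\mathbb R^{\mathcal Y}$,*
$$J_t(P_{XY})\le\Lambda_t(r,\theta)-\langle P_Y,\theta\rangle-rH(Y|X).\tag{7}$$

*Proof.* See Appendix B. ∎

**Remark 2.** For $\sigma=0$ the construction is the Poisson functional representation of [8] on a finite alphabet. The winning coordinate $U_Y$ is also the statistic used to detect Aaronson's Gumbel watermark, see [15].

The next lemma is our converse. It allows continuous private data and quantizes it afterwards.

**Lemma 5.** *Let $0<t<1$, let $X$ take values in a Euclidean space, let $Y$ be finite, and put $\Pi=P_{Y|X}(\cdot|X)$. Let $w(\mu,y)\ge0$ be continuous in the distribution $\mu$ and positive whenever $\mu_y>0$. Assume that $\omega(\mu)=\sum_y\mu_y\ln w(\mu,y)$ is continuous, and put*
$$K=\sup_q\ \mathbb E\Big[\max_y\big(q_y\,w(\Pi,y)\big)^t\Big],$$
*where $q$ ranges over distributions on $\mathcal Y$. Then there are finite-valued functions $X_N$ of $X$, whose posteriors converge uniformly to $\Pi$, such that*
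$$\liminf_{N\to\infty}J_t(P_{X_NY})\ge\mathbb E\,\omega(\Pi)-\frac1t\ln K .$$

*Proof.* See Appendix B. ∎

We can now state the main theorem.

**Theorem 1.** *Let $p$ be a positive distribution on a finite set $\mathcal Y$, let $0<b<H(p)$, and let $0\le\epsilon\le H(p)-b$. Then*
$$\underline h_\epsilon(p,b)=H(p)-\sup_{0<t<1}\Big\{C_t(p,b)-\frac\epsilon t\Big\},\tag{8}$$
*where $C_t$ is the value of the convex program*
$$C_t(p,b)=\min_{0\le r\le1/t,\ \theta\in\mathbb R^{\mathcal Y}}\big\{\Lambda_t(r,\theta)-\langle p,\theta\rangle-rb\big\}.\tag{9}$$

*Proof.* The details are in Appendix B. The inequality "$\ge$" follows from (4) and (7). For the converse we take a minimizer $(r,\theta)$ of (9) and apply Lemma 5 to
$$P_X(dz)\propto e^{t\,m_r(\theta+z)}Q(dz),\qquad P_{Y|X}(\cdot|z)=\mu^r(\theta+z).\tag{10}$$
The optimality conditions of (9) show that this pair has marginal $p$, and that its conditional entropy is $b$ unless $r=1/t$. ∎

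**Remark 3.** Adjusting $\theta$ to match prescribed choice probabilities is the convex duality of discrete choice models, see [16]. In (10), every $q$ in Lemma 5 performs equally well. A symmetric source is used for a similar purpose in [11, Th. 10].

#### Special case: $\epsilon=0$

**Corollary 1.** *For $0<b<H(p)$,*
$$\underline h_0(p,b)=H(p)-\inf_{r\ge0,\ \theta}\big\{\mathbb E\,m_r(\theta+Z)-\gamma-\langle p,\theta\rangle-rb\big\}.$$
*If $p$ is uniform, one may take $\theta=0$ here and in (9).*

*Proof.* See Appendix B. ∎

**Remark 4.** The zero-leakage bounds of [11, Th. 8] read
$$h_0\ \ge\ H(Y)-I_{\rm E}-1\ \ge\ H(Y|X)-\Big(1+\frac1{I+1-\gamma}\Big)\ln(I+2-\gamma)-1+\gamma,\tag{11}$$
where $I_{\rm E}\ge I$ is the exponential functional information. The last expression depends only on $P_Y$ and $I$, so it is at most $\underline h_0$. The middle expression uses the whole joint distribution and can be better for particular sources. However, both are non-positive when $H(Y|X)\le1$, whereas Theorem 2 below shows that $\underline h_\epsilon(p,b)>\epsilon$ whenever $b>0$.

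**Example 1.** Let $Y$ be a uniform bit and let $b=1/2$. The RV $\mu^1_1(Z)$ is uniform on $[0,1]$. Hence $\mathbb EH(\mu^1(Z))=1/2$, and by (1) the choice $r=1$ is optimal in Corollary 1. Since $m_1(Z)=Z_1-\ln\mu^1_1(Z)$ has mean $\gamma+1$, we obtain
$$\underline h_0=\ln2-\tfrac12\approx0.193 .$$
For these parameters $L_2^0$ and both bounds in (11) are negative.

### B. Privacy-utility trade-off with a prescribed conditional entropy

We now remove the dependence on $P_Y$. Both $\eta$ and $\kappa'$ are increasing bijections from $[0,1)$ to $[0,\infty)$. Define $F$, $G$ and $f$ on $[0,\infty)$ by
$$F(\eta(z))=\kappa'(z),\qquad G=F^{-1},\qquad f(c)=F(c)-c .$$

**Lemma 6.** *The function $F$ is concave, with $F(0)=0$ and $F'(\eta(z))=1/z>1$ for $0<z<1$. We have*
$$F(c)=\inf_{0<s<1}\frac{c+\kappa(s)}s,\qquad G(b)=\max_{0\le r<1}\{rb-\kappa(r)\}.\tag{12}$$
*The optimizers satisfy $\eta(s)=c$ (for $c>0$) and $\kappa'(r)=b$. The function $f$ is increasing, concave and unbounded, with $f'(c)\le1/c$ and $f(c)\le1+\ln(1+c)$.*

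The next lemma adds information to a given mechanism.

**Lemma 7.** *Let $V$ be a finite RV jointly distributed with a source $(X,Y)$, and let $c\ge0$. There are a finite RV $W$ and a number $d\in[0,c]$ such that*
$$I(X;W)=I(X;V)+c-d,\qquad I(Y;W)\ge I(Y;V)+G\big(F(c)+H(Y|X,V)\big)-d .$$

Both lemmas are proved in Appendix C.

**Theorem 2.** *For every source and every $0\le\epsilon\le I(X;Y)$,*
$$h_\epsilon(P_{XY})\ge G\big(F(\epsilon)+H(Y|X)\big).\tag{13}$$
*For every $\epsilon\ge0$ and $b>0$ there is a sequence of sources with $I(X;Y)\to\infty$, $H(Y|X)\to b$ and $h_\epsilon\to G(F(\epsilon)+b)$.*

*Proof.* Lemma 7 with constant $V$ and $c=\epsilon$ gives $h_{\epsilon-d}\ge G(F(\epsilon)+H(Y|X))-d$. Proposition 1(ii) then gives (13). The sequence is constructed in Appendix D. ∎

**Corollary 2.** *For every source and every $0\le\epsilon\le I(X;Y)$,*
$$h_\epsilon\ge H(Y|X)+\epsilon-\min\Big\{1+\ln\big(1+H(Y|X)\big),\ \ln\Big(1+\frac{H(Y|X)}\epsilon\Big)\Big\},$$
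*where the second term of the minimum is omitted if $\epsilon=0$.*

*Proof.* Let $b=H(Y|X)$ and $c=G(F(\epsilon)+b)$. Since $F'>1$, we have $\epsilon\le c\le\epsilon+b$. Moreover, $b+\epsilon-c=f(c)-f(\epsilon)$. This is at most $f(b)$ by concavity, and at most $\ln(c/\epsilon)$ because $f'(x)\le1/x$. ∎

**Remark 5.** Suppose that $H(Y|X)$ and $\epsilon$ are fixed and $I\to\infty$. Then $L_2^\epsilon$ and the last expression in (11) tend to $-\infty$, while (13) does not change. For $\epsilon=0$, a loss of $\ln(1+H(Y|X))+O(1)$ can also be derived from the source-dependent bounds of [10], [11] by a maximum entropy argument. Theorem 2 gives the exact function at every leakage level.

### C. Privacy-utility trade-off with and without direct access

Inequality (7) also allows us to reduce the leakage of a given mechanism.

**Lemma 8.** *Let $(X,W)$ be finite and let $0\le\epsilon<I(X;W)$. There is an RV $U$ with $I(X;U)\le\epsilon$ and $H(W|U)\le F(I(X;W))-F(\epsilon)$.*

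*Proof.* See Appendix C. ∎

We first add information by Lemma 7, possibly exceeding the leakage budget, and then remove the excess by Lemma 8. For $\epsilon,a,b\ge0$ let
$$\Phi(\epsilon,a,b)=\sup_{c\ge(\epsilon-a)^+}\big\{G(F(c)+b)-F(a+c)+F(\epsilon)\big\}.\tag{14}$$
Since $F'>1$, we have $\Phi\le b-a+\epsilon$. The next theorem shows that the two-step procedure is optimal in the worst case.

**Theorem 3.** *For every source, every $0\le\epsilon\le I(X;Y)$ and every finite RV $V$ jointly distributed with $(X,Y)$,*
$$h_\epsilon(P_{XY})\ge I(Y;V)+\Phi\big(\epsilon,\,I(X;V),\,H(Y|X,V)\big).\tag{15}$$
*For all $\epsilon,a\ge0$ and $b>0$ there is a sequence of sources, each with a function $V$ of $Y$ (constant if $a=0$), such that*
$$I(X;Y)\to\infty,\quad I(X;V)\to a,\quad H(Y|X,V)\to b,\quad h_\epsilon-I(Y;V)\to\Phi(\epsilon,a,b).$$

*Proof.* Put $a=I(X;V)$ and $b=H(Y|X,V)$. Fix $c\ge(\epsilon-a)^+$, take $W$ and $d$ from Lemma 7, and write $R=I(Y;V)+G(F(c)+b)$.

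If $I(X;W)\le\epsilon$, then Proposition 1(ii) and $F'>1$ give
$$h_\epsilon\ge I(Y;W)+\epsilon-I(X;W)\ge R-(a+c-\epsilon)\ge R-F(a+c)+F(\epsilon).$$
Otherwise, generate $U$ from $(X,W)$ by Lemma 8. Then
$$h_\epsilon\ge I(Y;U)\ge I(Y;W)-H(W|U)\ge R-d-F(a+c-d)+F(\epsilon)\ge R-F(a+c)+F(\epsilon).$$
This proves (15). The sequence is constructed in Appendix D. ∎

**Remark 6.** For $\epsilon<I$, the bound (15) implies each bound of [1, Th. 2].

- Let $V$ be given by the FRL [6], so that $I(X;V)=H(Y|X,V)=0$. Taking $c=\epsilon$ and using (2) gives $H(Y|X)+\epsilon-I(X;V|Y)\ge L_1^\epsilon$.
- Let $V=Y$ and $c=0$. Since $F(\epsilon)\ge\epsilon F(I)/I$, the bound is at least $H(Y|X)+\epsilon-(1-\epsilon/I)(1+\ln(1+I))$. This is strictly larger than $L_2^\epsilon$, because $\alpha\le\epsilon/I$.
- Let $V$ attain $g_\epsilon$. By (17) below, the bound is at least $g_\epsilon+G(\Delta_\epsilon)$, and $g_\epsilon\ge L_3^\epsilon$ by concavity.

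**Corollary 3.** *For every source and all $\epsilon,\delta\in[0,I(X;Y)]$,*
$$h_\epsilon\ge g_\delta+\Phi(\epsilon,\delta,\Delta_\delta).\tag{16}$$
*For all $\epsilon,\delta\ge0$ and $b>0$ there is a sequence of sources with $I(X;Y)\to\infty$, $\Delta_\delta\to b$ and $h_\epsilon-g_\delta\to\Phi(\epsilon,\delta,b)$.*

*Proof.* See Appendix D. ∎

Take $\delta=\epsilon$. The choice $c=0$ in (14), together with Lemma 6, shows that the gain from direct access satisfies
$$\Delta_\epsilon-\ln(1+\Delta_\epsilon)-1\ \le\ G(\Delta_\epsilon)\ \le\ \Phi(\epsilon,\epsilon,\Delta_\epsilon)\ \le\ h_\epsilon-g_\epsilon\ \le\ \Delta_\epsilon .\tag{17}$$
The third inequality is sharp by Corollary 3. The next example shows that the fourth is sharp too.

**Example 2.** Fix $b>0$ and let $n\to\infty$. Let $X$ be uniform on $n$ letters, and let $B$ be an independent Bernoulli RV with parameter $\beta=b/\ln n$. Put $Y=X$ if $B=0$, and let $Y$ be a fresh uniform letter if $B=1$. Then $b\le H(Y|X)\le b+H(B)$.

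Revealing $Y$ only when $B=1$ leaks nothing and has utility $b$, so $h_\epsilon\ge b+\epsilon$. If $U$ is generated from $Y$ alone, then $B$ is independent of $(Y,U)$, and
$$I(X;U)\ge I(X;U|B)-H(B)\ge(1-\beta)I(Y;U)-H(B).$$
Hence $g_\epsilon\to\epsilon$, and both $\Delta_\epsilon$ and $h_\epsilon-g_\epsilon$ tend to $b$.

**Remark 7.** By [1, Th. 3], the equalities $g_\epsilon=h_\epsilon$, $g_\epsilon=H(Y|X)+\epsilon$ and $h_\epsilon=H(Y|X)+\epsilon$ are equivalent. From (17) we get $\Delta_\epsilon\le F(h_\epsilon-g_\epsilon)$. So if the first equality holds approximately, then so do the other two, uniformly over all alphabets. By Example 2, the third can hold approximately while the other two fail.

## V. Conclusion

For finite alphabets and mutual information leakage, we have found the exact worst-case utility of an agent with direct access to the private data in three settings. They prescribe, respectively, $P_Y$ and $I(X;Y)$, the conditional entropy $H(Y|X)$, and one point of the trade-off without direct access. All three lower bounds come from one tilted functional representation. The extremal sequences use growing private alphabets, so the worst case for a fixed $|\mathcal X|$ is not determined here.

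## Appendix A

### Proofs for Section III

***Proof of Proposition 1:*** A mechanism writes $P_{XY}$ as a mixture of the distributions $P_{XY|U=u}$. Without direct access, each of these must have the form $P_{X|Y}\,q_Y$. In both scenarios the admissible components form a compact set, and $H(X|U)$ and $H(Y|U)$ are averages of continuous functions of them. By Carathéodory's theorem, the pairs $(I(X;U),I(Y;U))$ form a compact convex set, and each pair is attained by a finite $U$. This gives (i).

The concave functions $g_\epsilon-\epsilon$ and $h_\epsilon-\epsilon$ attain their maximum $H(Y|X)$ at $\epsilon=I$. This gives (ii).

The function $H(Y)-h_\epsilon$ is convex, continuous and non-increasing on $[0,\infty)$. By convex duality,
$$H(Y)-h_\epsilon=\sup_{\lambda\ge0}\Big\{\min_U[H(Y|U)+\lambda I(X;U)]-\lambda\epsilon\Big\}.$$
For $\lambda\le1$, (2) gives $H(Y|U)+\lambda I(X;U)\ge\lambda I$, with equality for $U=Y$. The expression in braces is then $\lambda(I-\epsilon)$, which is largest at $\lambda=1$. By continuity in $\lambda$, the supremum may be restricted to $\lambda=1/t>1$. ∎

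## Appendix B

### Proofs for Section IV-A

***Proof of Lemma 4:*** Let $M(x,u)=\max_y\{u_y+\ln P_{Y|X}(y|x)\}$. Draw $X\sim P_X$, draw $U$ from
$$P_{U|X=x}(du)=\frac{e^{\sigma M(x,u)}}{\Gamma(1-\sigma)}\,Q(du),$$
and let $Y$ be the maximizing index in $M(X,U)$.

By Lemma 1, under $Q$ the RV $M(x,\cdot)$ is standard Gumbel and independent of the maximizing index, whose law is $P_{Y|X=x}$. Hence the density above integrates to one, and the tilt does not change the law of the index. So $(X,Y)\sim P_{XY}$ and $H(Y|X,U)=0$. The density has a finite moment of some order greater than one under $Q$, so $U$ is integrable by Hölder's inequality.

For every $x$,
$$\mathbb E[M|X=x]=\frac{d}{d\sigma}\ln\Gamma(1-\sigma)=\gamma+\kappa'(\sigma).$$
Therefore
$$D(P_{U|X=x}\|Q)=\sigma(\gamma+\kappa'(\sigma))-\ln\Gamma(1-\sigma)=\eta(\sigma).\tag{18}$$
Since $U_Y=M-\ln P_{Y|X}(Y|X)$, both claims in (6) follow.

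By continuity, it suffices to prove (7) for $0<r<1/t$. Take $\sigma=rt$ and put $d=D(P_U\|Q)$, so that $I(X;U)=\eta(\sigma)-d$. Then
$$\begin{aligned}
H(Y|U)&\overset{(a)}\le\mathbb E\big[m_1(\theta+rU)\big]-\langle P_Y,\theta\rangle-r\,\mathbb E[U_Y]\\
&\overset{(b)}\le\frac dt+\Lambda_t(r,\theta)+\frac{\ln\Gamma(1-\sigma)}t-\langle P_Y,\theta\rangle-r\,\mathbb E[U_Y]\\
&\overset{(c)}=\Lambda_t(r,\theta)-\langle P_Y,\theta\rangle-rH(Y|X)-\frac{\eta(\sigma)-d}t .
\end{aligned}$$
In (a) we bound the entropy by the cross-entropy with $\mu^1(\theta+rU)$. Step (b) is Lemma 2 with $\phi(u)=t\,m_1(\theta+ru)$, followed by Lemma 3. Step (c) uses (6) and (18). The last fraction is $I(X;U)/t$, so (7) follows. ∎

***Proof of Lemma 5:*** First let $X$ be finite, and let $U$ be a finite mechanism. For each $u$, put $q=P_{Y|U=u}$. By Lemma 2,
$$t\,\mathbb E\big[\ln(q_Yw(\Pi,Y))\,\big|\,U=u\big]\le\mathbb E\Big[\ln\max_y(q_yw(\Pi,y))^t\,\Big|\,U=u\Big]\le D(P_{X|U=u}\|P_X)+\ln K .$$
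Averaging over $u$ gives $t\,(\mathbb E\omega(\Pi)-H(Y|U))\le I(X;U)+\ln K$. Hence $J_t\ge\mathbb E\omega(\Pi)-\frac1t\ln K$.

For general $X$, partition the simplex into finitely many measurable cells of diameter at most $1/N$, and let $X_N$ be the cell containing $\Pi$. The posterior of $Y$ given $X_N$ is $\mathbb E[\Pi|X_N]$, which is within $1/N$ of $\Pi$. The functions $\omega$ and $w^t$ are uniformly continuous. So the values of $\mathbb E\omega$ and $K$ for $X_N$ converge to those for $X$. Since $K>0$, the claim follows from the finite case. ∎

***Proof of Theorem 1:*** By (4), it suffices to show that for each $0<t<1$,
$$\sup\{J_t(P_{XY}):\ |\mathcal X|<\infty,\ P_Y=p,\ H(Y|X)=b\}=C_t(p,b).\tag{19}$$
The inequality "$\le$" is (7). We prove "$\ge$" in four steps.

*Step 1: the minimum in (9) is attained.* Adding a constant to all entries of $\theta$ does not change the objective, so assume $\max_y\theta_y=0$. Since $m_r(\theta+Z)\ge\theta_y+Z_y$ for every $y$, we have $\Lambda_t\ge0$. The objective is then at least $\|\theta\|_\infty\min_yp_y-b/t$. By continuity, a minimizer $(r,\theta)$ exists.

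*Step 2: optimality conditions.* For $r>0$ consider the pair (10). The derivatives in (1) are bounded, so we may differentiate under the expectation. This gives
$$\nabla_\theta\Lambda_t=P_Y,\qquad\partial_r\Lambda_t=H(Y|X).$$
The largest entry of $\theta+Z$ is almost surely unique, so $\partial_r\Lambda_t\to0$ as $r\downarrow0$ by dominated convergence. Since $b>0$, the minimizer has $r>0$. At the minimizer we thus have $P_Y=p$ and $b^*:=H(Y|X)\le b$, and $b^*<b$ is possible only if $r=1/t$.

*Step 3: the converse for (10).* In Lemma 5 take $w(\mu,y)=e^{-\theta_y}(\mu_y)^r$. Then $\mathbb E\omega(\Pi)=-\langle p,\theta\rangle-rb^*$. At $X=z$ we have $w(\Pi,y)=e^{z_y-m_r(\theta+z)}$. The factor $e^{-tm_r(\theta+z)}$ cancels the tilt in (10). So for every $q$,
$$\mathbb E\max_y(q_yw(\Pi,y))^t=\frac{\mathbb E\exp\big(t\max_y(\ln q_y+Z_y)\big)}{\Gamma(1-t)\,e^{t\Lambda_t(r,\theta)}}=e^{-t\Lambda_t(r,\theta)},$$
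where the last step is Lemma 1. We obtain finite RVs $X_N$ with $b_N:=H(Y|X_N)\ge b^*$, $b_N\to b^*$ and
$$\liminf_N J_t(P_{X_NY})\ge C_t(p,b)+r(b-b^*).\tag{20}$$

*Step 4: meeting the constraint exactly.* Let $B$ be a Bernoulli RV with parameter $\beta$, independent of $(X_N,Y)$. Put $X'=(1,X_N)$ if $B=1$ and $X'=(0,\tilde X)$ if $B=0$, where $\tilde X$ is either $Y$ or a constant. For every $U$,
$$H(Y|U)\ge\beta H(Y|U,B=1),\qquad I(X';U)\ge\beta I(X_N;U|B=1).$$
Hence $J_t(P_{X'Y})\ge\beta J_t(P_{X_NY})$.

If $b^*=b$, take $\tilde X=Y$ and $\beta=b/b_N$. Then $H(Y|X')=b$ and $\beta\to1$, so (20) gives (19).

If $b^*<b$, then $r=1/t$. From (5) we get $\Lambda_t(1/t,\theta)=m_{1/t}(\theta)$, and minimizing over $\theta$ gives $C_t=(H(p)-b)/t$. The right-hand side of (20) is then $(H(p)-b^*)/t$. For large $N$, take $\tilde X$ constant and $\beta=(H(p)-b)/(H(p)-b_N)$. Then $H(Y|X')=b$ and $\liminf_N\beta J_t(P_{X_NY})\ge C_t$. This proves (19). ∎

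***Proof of Corollary 1:*** Put $\Lambda_0(r,\theta)=\mathbb Em_r(\theta+Z)-\gamma$, and let $C_0$ be the infimum in the statement. By (19), $C_t$ is non-increasing in $t$, so $\sup_tC_t=\lim_{t\downarrow0}C_t$.

Since $\Lambda_t\to\Lambda_0$ pointwise, this limit is at most $C_0$. Jensen's inequality gives $\Lambda_t\ge\Lambda_0-\kappa(t)/t$, and $\kappa(t)/t\to0$. So the limit equals $C_0$.

For uniform $p$ the objective is convex and symmetric in $\theta$. A constant vector is therefore optimal, and we may take it to be zero. ∎

## Appendix C

### Proofs of the lemmas in Sections IV-B and IV-C

***Proof of Lemma 6:*** We use the classical expansion $\kappa(z)=\sum_{k\ge2}\zeta(k)z^k/k$ and the bounds $1\le\zeta(k)\le k/(k-1)$. They give
$$\kappa(z)\le-z\ln(1-z),\qquad\frac{z^2}{2(1-z)}\le\eta(z)\le\frac{z^2}{1-z},\qquad\kappa''(z)\ge\frac1{(1-z)^2}.\tag{21}$$
Since $\eta'(z)=z\kappa''(z)$, we have $F'(\eta(z))=1/z$. So $F$ and $f$ are increasing and concave. The formulas (12) follow by differentiation.

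At $c=\eta(z)$ we have $f'(c)=(1-z)/z\le1/c$ by (21). We also have $f(c)=(1-z)\kappa'(z)+\kappa(z)\ge\kappa(z)$, which is unbounded. Finally, taking $s=c/(1+c)$ in (12) gives
$$F(c)\le c/s-\ln(1-s)=c+1+\ln(1+c).\qquad∎$$

***Proof of Lemma 7:*** Apply Lemma 4 to the pair $((X,V),Y)$ with $\eta(\sigma)=c$, so that $\kappa'(\sigma)=F(c)$. Put $d=\sum_vP_V(v)D(P_{U|V=v}\|Q)$. Then $I(X;U|V)=c-d$.

For $0\le r<1$, apply Lemma 2 with $\phi(u)=ru_y$ and then (6). This gives
$$\begin{aligned}
I(Y;U|V)+d&=\sum_{v,y}P_{VY}(v,y)\,D(P_{U|V=v,Y=y}\|Q)\\
&\ge r\,\mathbb E[U_Y]-\ln\Gamma(1-r)\\
&=r\big(F(c)+H(Y|X,V)\big)-\kappa(r).
\end{aligned}$$
Maximize over $r$ using (12). Then let $W$ be a finite replacement of $(V,U)$, as in Proposition 1(i). ∎

***Proof of Lemma 8:*** Let $a=I(X;W)$, and define $s$ by $\eta(s)=a$. By (4) for the source $(X,W)$, it suffices to show that $J_t-\epsilon/t\le F(a)-F(\epsilon)$ for all $t$.

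For $t\le s$, use (7) with $r=1/s$ and $\theta=r\ln P_W$. By Jensen's inequality,
$$\mathbb Ee^{tm_r(\theta+Z)}=\mathbb E\Big(\sum_wP_W(w)e^{sZ_w}\Big)^{t/s}\le\Gamma(1-s)^{t/s}.$$
Together with (12), this gives
$$J_t-\frac\epsilon t\le\frac{a+\kappa(s)}s-\frac{\epsilon+\kappa(t)}t\le F(a)-F(\epsilon).$$

For $t>s$, the choice $U=W$ and the concavity of $F$ give
$$J_t-\frac\epsilon t\le\frac{a-\epsilon}s=(a-\epsilon)F'(a)\le F(a)-F(\epsilon).\qquad∎$$

## Appendix D

### Proofs of tightness for Sections IV-B and IV-C

***Tightness in Theorems 2 and 3:*** Fix $\epsilon,a\ge0$ and $b>0$. We find some $c\ge(\epsilon-a)^+$ and a sequence with $I(X;Y)\to\infty$, $I(X;V)\to a$, $H(Y|X,V)\to b$ and
$$\limsup\,\{h_\epsilon-I(Y;V)\}\le G(F(c)+b)-F(a+c)+F(\epsilon).\tag{22}$$
If $a=0$, then $V$ will be constant and $c=\epsilon$. Together with (13) and (15), this proves both theorems. The case $\epsilon=a=0$ follows from $h_0\le h_{\epsilon'}$ by letting $\epsilon'\downarrow0$ along a diagonal sequence. So assume $(\epsilon,a)\ne(0,0)$.

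*Step 1: a two-level source.* Fix $r,s\in(0,1)$, positive integers $n$ and $k$, and a positive distribution $\nu$ on $\{1,\dots,n\}$. With $Z,z\in\mathbb R^k$, put
$$\ell_k(s,r)=\ln\mathbb Ee^{sm_r(Z)}-s\ln k,\qquad\rho(z)=k^{-s}e^{sm_r(z)-\ell_k}.$$
Then $\mathbb E_Q\rho=1$. Let $X$ consist of $n$ rows in $\mathbb R^k$, let $Y=(V,Y')$, and define
$$\mathbb P(X\in dx,\,V=v,\,Y'=j)=\nu_v\,\rho(x_v)\,\mu^r_j(x_v)\,Q(dx).$$
The tilt of a row is modeled on the two-parameter Poisson–Dirichlet laws [17], but we use no property of those laws.

The density of $X$ with respect to $Q$ is $S(x)=\sum_v\nu_v\rho(x_v)$. By symmetry, $Y'$ is uniform and independent of $V$. Direct computation and (1) give
$$a':=I(X;V)=\mathbb E_Q[\rho\ln\rho]-\mathbb E_Q[S\ln S],\qquad\mathbb E_Q[\rho\ln\rho]=s\,\partial_s\ell_k-\ell_k,$$
$$b':=H(Y|X,V)=\frac1s\,\partial_r\ell_k,\qquad I(X;Y)=a'+\ln k-b' .$$

The function $\rho$ has finite moments of all positive orders below $1/s$. This has two consequences.

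- For uniform $\nu$ and $n\to\infty$, the law of large numbers gives $S\to1$ in $L^\tau(Q)$ for some $\tau>1$. Hence $\mathbb E_Q|S-1|\to0$ and $\mathbb E_Q[S\ln S]\to0$.
- By dominated convergence, $a'$ is continuous in $\nu$ and tends to $0$ as $\nu$ tends to a point mass.

*Step 2: the limit $k\to\infty$.* By Lemma 3 and the law of large numbers in $L^1$,
$$e^{\ell_k}=\frac{\Gamma(1-s)}{\Gamma(1-rs)}\,\mathbb E\Big(\frac1k\sum_{j=1}^ke^{rZ_j}\Big)^s\longrightarrow\frac{\Gamma(1-s)\,\Gamma(1-r)^s}{\Gamma(1-rs)} .$$
That is, $\ell_k\to\gamma s+s\kappa(r)+\kappa(s)-\kappa(rs)$ on $(0,1)^2$. Each $\ell_k$ is differentiable and convex in each variable separately, and the limit is differentiable. So the partial derivatives converge as well [18, Th. 25.7]. We obtain
$$\mathbb E_Q[\rho\ln\rho]\to\eta(s)-\eta(rs),\qquad b'\to\kappa'(r)-\kappa'(rs).\tag{23}$$

*Step 3: the converse.* Let $0<t\le s$. Write $\bar\mu_v=\sum_j\mu_{vj}$, and apply Lemma 5 with
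$$w(\mu,(v,j))=(\bar\mu_v/\nu_v)^{1/s}\,(\mu_{vj}/\bar\mu_v)^r .$$
This extends continuously to $\bar\mu_v=0$ because $1/s>r$. We have $\omega(\mu)=\frac1sD(\bar\mu\|\nu)-r(H(\mu)-H(\bar\mu))$, so $\mathbb E\omega(\Pi)=a'/s-rb'$.

At $X=x$ we have $w(\Pi,(v,j))=k^{-1}S(x)^{-1/s}e^{x_{vj}-\ell_k/s}$. Hence
$$K=k^{-t}e^{-t\ell_k/s}\sup_q\mathbb E_Q\big[S^{1-t/s}e^{tM_q}\big],\qquad M_q=\max_{v,j}(\ln q_{vj}+x_{vj}).$$
Under $Q$, the RV $M_q$ is standard Gumbel. So the supremum is at most $\Gamma(1-t)+\xi$, where $\xi=0$ if $t=s$, and
$$\xi=\Gamma(1-s)^{t/s}\,(\mathbb E_Q|S-1|)^{1-t/s}\quad\text{if }t<s.$$
The second case uses $S^{1-t/s}\le1+|S-1|^{1-t/s}$ and Hölder's inequality.

By the definition of $J_t$, we have $h_\epsilon\le H(Y)-J_t+\epsilon/t$. Also $H(Y)=I(Y;V)+\ln k$. Therefore the quantized sources satisfy
$$\limsup_N\,h_\epsilon(P_{X_NY})-I(Y;V)\le\frac{\epsilon+\ln(\Gamma(1-t)+\xi)}t-\frac{a'+\ell_k}s+rb' .\tag{24}$$
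Since the posteriors converge uniformly, $I(X_N;V)\to a'$ and $H(Y|X_N,V)\to b'$.

*Step 4: choice of $r$ and $s$.* For $c\ge0$, define $\sigma$, $r$, $s$ and $A(c)$ by
$$\eta(\sigma)=c,\qquad\kappa'(r)=\kappa'(\sigma)+b,\qquad s=\sigma/r,\qquad A(c)=\eta(s)-c .$$
For $c>0$ we have $r,s\in(0,1)$, and the limits in (23) are $A(c)$ and $b$.

The function $A$ is continuous with $A(0)=0$. It is positive for $c>0$ because $s>\sigma$. It is also unbounded. Indeed, (21) gives $b\ge(r-\sigma)/(1-\sigma)^2$, so $1-s\le b(1-\sigma)^2/\sigma$. Using (21) again,
$$A(c)\ge\frac{\sigma^3}{2b(1-\sigma)^2}-\frac1{1-\sigma}\longrightarrow\infty\qquad(c\to\infty).$$

Suppose that $k\to\infty$ while $a'\to a$ and $\xi\to0$. We have $\kappa(\sigma)/s=r\kappa'(\sigma)-c/s$, and $r(\kappa'(\sigma)+b)-\kappa(r)=G(F(c)+b)$ by (12). So the right-hand side of (24) tends to
$$\frac{\epsilon+\kappa(t)}t-\frac{a+c+\kappa(s)}s+G(F(c)+b).\tag{25}$$

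*Step 5: choice of $c$, $t$ and $\nu$.* Put $c_0=(\epsilon-a)^+$. There are two cases.

*Case $A(c_0)>a$.* Then $c_0=\epsilon-a>0$. Take $c=c_0$ and $t=s$, so that $\xi=0$. If $a=0$, take $n=1$. If $a>0$, then by (23) the uniform $\nu$ gives $a'>a$ when $k$, and then $n$, is large. Move $\nu$ along the segment towards a point mass until $a'=a$. Since $a+c=\epsilon$, the first two terms of (25) cancel, and (25) equals the right-hand side of (22).

*Case $A(c_0)\le a$.* Then $a>0$, since $a=0$ would give $c_0=\epsilon>0$ and $A(c_0)>0$. By the intermediate value theorem there is $c\ge c_0$ with $A(c)=a$, and necessarily $c>0$. We have $\eta(s)=a+c\ge\epsilon$, so the second fraction in (25) equals $F(a+c)$.

If $\epsilon>0$, choose $t\le s$ with $\eta(t)=\epsilon$, which makes the first fraction equal to $F(\epsilon)$. If $\epsilon=0$, the first fraction tends to $F(0)=0$ as $t\downarrow0$. Take $\nu$ uniform, and let $n$ grow fast enough with $k$ that $a'\to a$ and $\xi\to0$.

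In both cases $I(X;Y)\to\infty$, and a diagonal choice of the parameters and of $N$ gives (22). ∎

***Proof of Corollary 3:*** Let $V$ attain $g_\delta$. By Proposition 1(ii), $g$ is strictly increasing on $[0,I]$, so $I(X;V)=\delta$. By (2), $H(Y|X,V)=\Delta_\delta$. Now (15) gives (16).

For tightness we need two properties of $\Phi$. First, $\Phi$ is continuous. To see this, substitute $c=(\epsilon-a)^++c'$ with $c'\ge0$ in (14), and use the uniform continuity of $F$ and $G$.

Second, $\Psi(b):=b-\delta+\epsilon-\Phi(\epsilon,\delta,b)$ is strictly increasing. It is concave because $G$ is convex. Moreover, rearranging (14) gives
$$\Psi(b)=\inf_{c\ge(\epsilon-\delta)^+}\big\{f(G(F(c)+b))+f(\delta+c)-f(c)-f(\epsilon)\big\}\ge f(G(b))-f(\epsilon),$$
which tends to infinity with $b$. A concave function on $[0,\infty)$ that tends to infinity is strictly increasing.

Now take the sequence of Theorem 3 with $a=\delta$. We may assume that $I(X;V)\le\delta$ along it. For $\delta=0$ this holds because $V$ is constant. For $\delta>0$, apply the theorem with $a<\delta$, let $a\uparrow\delta$, and use the continuity of $\Phi$.

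Since $V$ is a function of $Y$, Proposition 1(ii) and (2) give $\Delta_\delta\le H(Y|X,V)\to b$. They also give $H(Y|X)+\epsilon-h_\epsilon\to\Psi(b)$. On the other hand, (16) says that $H(Y|X)+\epsilon-h_\epsilon\le\Psi(\Delta_\delta)$. As $\Psi$ is strictly increasing, $\Delta_\delta\to b$. Consequently $h_\epsilon-g_\delta\to\Phi(\epsilon,\delta,b)$. ∎

## References

[1] A. Zamani, T. J. Oechtering and M. Skoglund, "On the privacy-utility trade-off with and without direct access to the private data," *IEEE Trans. Inf. Theory*, vol. 70, no. 3, pp. 2177–2200, 2024. Theorem numbers refer to arXiv:2212.12475.

[2] A. Makhdoumi, S. Salamatian, N. Fawaz and M. Médard, "From the information bottleneck to the privacy funnel," in *Proc. IEEE Inf. Theory Workshop*, 2014, pp. 501–505.

[3] S. Asoodeh, M. Diaz, F. Alajaji and T. Linder, "Information extraction under privacy constraints," *Information*, vol. 7, no. 1, 2016.

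[4] B. Rassouli and D. Gündüz, "On perfect privacy," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, pp. 177–191, 2021.

[5] Y. Wang, Y. O. Basciftci and P. Ishwar, "Privacy-utility tradeoffs under constrained data release mechanisms," arXiv:1710.09295, 2017.

[6] Y. Y. Shkel, R. S. Blum and H. V. Poor, "Secrecy by design with applications to privacy and compression," *IEEE Trans. Inf. Theory*, vol. 67, no. 2, pp. 824–843, 2021.

[7] A. Zamani, T. J. Oechtering and M. Skoglund, "New privacy mechanism design with direct access to the private data," arXiv:2309.09033, 2023.

[8] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, pp. 6967–6978, 2018.

[9] C. T. Li, "Discrete layered entropy, conditional compression and a tighter strong functional representation lemma," arXiv:2501.13736, 2025.

[10] S. Hill, F. Alajaji, T. Linder and G. Flamich, "Rejection sampling is optimal for relative entropy coding," arXiv:2604.23076, 2026.

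[11] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[12] S. E. Coban, Y. Y. Shkel and E. Telatar, "Structure and complexity of perfect functional representations," arXiv:2611.25094, 2026.

[13] C. J. Maddison, D. Tarlow and T. Minka, "A\* sampling," in *Advances in Neural Information Processing Systems*, vol. 27, 2014.

[14] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[15] T. Lattimore, "Refined detection for Gumbel watermarking," arXiv:2603.30017, 2026.

[16] A. Galichon and B. Salanié, "Cupid's invisible hand: Social surplus and identification in matching models," *Rev. Econ. Stud.*, vol. 89, no. 5, 2022.

[17] J. Pitman and M. Yor, "The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator," *Ann. Probab.*, vol. 25, no. 2, pp. 855–900, 1997.

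[18] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
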